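# Sharp worst-case bounds for two-block averaging with two different cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Choi proposed to speed up a $\pi$-stationary Markov chain $P$ on $n$ states by passing to $G_VPG_S$, where $G_V$ and $G_S$ are the Gibbs kernels of two nontrivial two-block partitions. We determine how close to stationarity the best pair of partitions brings the chain in the worst case. Let $\theta=\max_x\pi(x)$. For each $\gamma>0$ and all large $n$, every such chain has a pair whose Frobenius distance to stationarity is at most $\theta n^{-1+\gamma}$, and whose Kullback–Leibler (KL) divergence is at most the square of this. A randomised algorithm finds the pair in polynomial time from rational $\pi$ and $P$. For every $\theta\in[1/n,1/2]$, an explicit chain shows that both exponents are optimal. For the uniform target, the two worst-case values are thus $n^{-2+o(1)}$ and $n^{-4+o(1)}$. In the same range of $\theta$, approximating the Frobenius optimum to additive error $\theta n^{-1-\gamma}$ is NP-hard. Over all targets, the supremum of the Frobenius optimum is exactly $1/(n-1)$.

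**MSC2020:** 60J10, 60J22, 90C27, 68Q17, 11B75.

## 1 Introduction

Group averaging combines a Markov kernel with a Gibbs kernel that resamples within the blocks of a partition. Lim and Choi [11] asked how the partition should be chosen when it has two blocks. Three of their four optimisation problems involve one partition and concern $G_SP$, $PG_S$ and $G_SPG_S$. The fourth allows different partitions on the two sides of $P$:

$$\min_{V,S\neq\emptyset,\mathcal X}\ \mathrm{dist}(G_VPG_S,\Pi).\tag{1.1}$$

Here $\mathcal X$ has $n$ states, every row of $\Pi$ equals the target $\pi$, and dist is the Frobenius distance or the KL divergence. For the KL version, [11, Section 6.3] gives a coordinate descent scheme, with no bound on the value that it reaches.

We ask how small a value of (1.1) can be guaranteed. With one partition, the worst chain is $P=I$ [5]. With two, the answer depends on the largest stationary mass $\theta=\max_x\pi(x)$. We prove that

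$$\sup_{\pi:\ \max\pi=\theta}\ \ \sup_{P:\ \pi P=\pi}\ \ \min_{V,S\neq\emptyset,\mathcal X}\|G_VPG_S-\Pi\|_{F,\pi}=\theta\,n^{-1+o(1)},$$

uniformly in $\theta\in[1/n,1)$. For $\theta\le1/2$, the corresponding KL value is $\theta^2n^{-2+o(1)}$. The worst-case optima for the uniform target compare as follows.

| | Frobenius distance | KL divergence |
|---|---|---|
| $G_SPG_S$ (see [5]) | $1$ | $(1+o(1))\,n^{-1}\log n$ |
| $G_VPG_S$ (this paper) | $n^{-2+o(1)}$ | $n^{-4+o(1)}$ |

Section 2 expresses the Frobenius objective as the correlation of two events. Section 3 shows that two singletons always achieve Frobenius distance at most $1/(n-1)$. It also constructs the chains that give our lower bounds.

Singletons cannot give the factor $\theta$, and obtaining it is the main work of the paper. Section 4 proves that the subset sums of a sequence are dense near half its total, unless some dilate of the sequence is nearly integral. Section 5 chooses $S$ at random, rules out this obstruction, and then finds $V$ by solving a subset-sum problem. The resulting Theorem 5.1 requires neither reversibility nor ergodicity.

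Section 6 shows that the same exponent is the threshold for additive approximation in polynomial time, when $\theta\le1/2$ and $\mathrm{NP}\ne\mathrm{RP}$. The hard instances are reversible and positive definite. For such chains $G_SPG_S=\Pi$ is impossible [11, Section 7], whereas deciding whether $G_VPG_S=\Pi$ for some pair is NP-hard.

Running times refer to an explicitly given transition matrix, and the cost of sampling from the Gibbs kernels is not counted. We do not determine whether the factor $n^{o(1)}$ can be replaced by a constant.

### 1.1 Related works

Group-averaged chains were developed in [2, 3]. For one two-block partition, [11] gives additive $1/2$-approximations for Frobenius objectives. Later papers treat additive mixtures [12], spectral rounding for $k$ blocks [4], and the exact worst case of $GPG$ under Bregman divergences [5]. These results use one partition at a time. We know of no earlier bound for (1.1) beyond those inherited from a single partition.

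For $P=I$, problem (1.1) asks for two nearly independent events in a finite probability space. Exact independence can fail for arithmetic reasons, as in a uniform space of prime size; see Eisenberg and Ghosh [7].

Several of our tools come from elsewhere. Growing a set of subset sums by means of a subadditive boundary function goes back to Erdős and Heilbronn [8] and Olson [13]. We pass from residue classes to intervals as Conlon, Fox and Pham [6] do. Our notion of resonance is close to the essential least common denominator of Rudelson and Vershynin [14]. We also use a large sieve estimate, and bases of maximal volume as in the barycentric spanners of [1].

## 2 Preliminaries and definitions

Let $\mathcal X=[n]=\{1,\dots,n\}$ with $n\ge2$. Let $\pi$ be a strictly positive distribution on $\mathcal X$, and put $\theta=\max_x\pi(x)$. We write $\mathcal S(\pi)$ for the set of $\pi$-stationary transition matrices. A *cut* is a set $S\neq\emptyset,\mathcal X$, and $S'$ is its complement. The Gibbs kernel $G_S$ draws from $\pi$ conditioned on whichever of $S,S'$ contains the current state.

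Logarithms are natural, and $\|z\|_{\mathbb T}$ is the distance from $z$ to the nearest integer. For a matrix $H$, we write $H(V,S)$ for the sum of its entries over $V\times S$, and we drop the braces around singletons.

### 2.1 The two objectives

For $Q\in\mathcal S(\pi)$, set

$$\|Q-\Pi\|_{F,\pi}^2=\sum_{x,y}\frac{\pi(x)}{\pi(y)}\big(Q(x,y)-\pi(y)\big)^2,\qquad D^\pi_{\rm KL}(Q\|\Pi)=\sum_{x,y}\pi(x)Q(x,y)\log\frac{Q(x,y)}{\pi(y)}.$$

The first quantity is the squared Hilbert–Schmidt norm on $\ell^2(\pi)$. Given $P\in\mathcal S(\pi)$, define

$$C(x,y)=\pi(x)\big(P(x,y)-\pi(y)\big),\qquad \rho(V,S)=\frac{C(V,S)}{\sqrt{\pi(V)\pi(V')\pi(S)\pi(S')}}.$$

All rows and columns of $C$ sum to zero, and $C(x,y)\ge-\pi(x)\pi(y)$. Complementing either cut changes neither $G_VPG_S$ nor $|\rho(V,S)|$.

**Proposition 2.1.** *For all cuts $V,S$,*

$$\|G_VPG_S-\Pi\|_{F,\pi}=|\rho(V,S)|,\qquad D^\pi_{\rm KL}(G_VPG_S\|\Pi)\le\rho(V,S)^2.$$

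*If $|C(V,S)|\le\pi(V)\pi(S)$, then also*

$$D^\pi_{\rm KL}(G_VPG_S\|\Pi)\ge\frac{C(V,S)^2}{4\pi(V)\pi(S)}.\tag{2.1}$$

*Proof.* The operator $G_S-\Pi$ is the orthogonal projection onto the unit vector $f_S=(\mathbf 1_S-\pi(S))/\sqrt{\pi(S)\pi(S')}$. For $Q=G_VPG_S$ we therefore have $(Q-\Pi)f=\rho(V,S)\langle f,f_S\rangle_\pi f_V$, which gives the identity. The upper bound follows from $\log u\le u-1$.

For (2.1), write the divergence as $\sum_{x,y}\pi(x)\pi(y)\varphi(Q(x,y)/\pi(y))$, where $\varphi(u)=u\log u-u+1\ge0$. On $V\times S$ the argument of $\varphi$ is $1+z$, with $z=C(V,S)/(\pi(V)\pi(S))$. Since $\varphi''\ge1/2$ on $(0,2]$, we have $\varphi(1+z)\ge z^2/4$. ∎

### 2.2 Standard tools

We use the following facts.

* **Bernstein's inequality.** If $X$ is a sum of independent $[0,\Delta]$-valued variables, then $\mathbb P(|X-\mathbb EX|>v)\le2\exp\big(-v^2/(2\Delta\mathbb EX+2\Delta v/3)\big)$.
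* **The Paley–Zygmund inequality.** If $X\ge0$, then $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.
* **The divisor bound** [10, Theorem 315]. Every positive integer $k\le n^2$ has at most $n^{o(1)}$ divisors.
* **The Fejér kernel.** The function $\mathcal F_M(z)=\sum_{|h|<M}(1-|h|/M)e^{2\pi ihz}$ satisfies $0\le\mathcal F_M(z)\le\min\{M,1/(4M\|z\|_{\mathbb T}^2)\}$. Moreover, $\mathcal F_M(z)\ge M/3$ when $\|z\|_{\mathbb T}\le1/(2M)$.
* **Balanced biclique** [9, Problem GT24]. Given a bipartite graph and an integer $k$, it is NP-complete to decide whether the graph contains $K_{k,k}$.

## 3 Singleton cuts and the lower bound

We start with a guarantee that reads only one row of $P$.

**Proposition 3.1.** *Let $P\in\mathcal S(\pi)$ and let $x$ minimise $\pi$. Then $|\rho(x,y)|\le1/(n-1)$ for some state $y$.*

*Proof.* Put $p=\pi(x)$, $a=p/(1-p)$ and $r=1/(n-1)$, so that $a\le r$. If the claim fails, then for every $y$,

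$$|P(x,y)-\pi(y)|>r\sqrt{\pi(y)(1-\pi(y))/a}.$$

Let $k$ be the number of states with $P(x,y)>\pi(y)$, and note that $k<n$. Since $\pi(y)(1-\pi(y))\ge p(1-p)$, each such state satisfies

$$P(x,y)>p+r(1-p)=\frac{a+r}{1+a}.$$

Hence $k\le k_0:=(1+a)/(a+r)$.

Every other state has $|P(x,y)-\pi(y)|\le\pi(y)$, and therefore $\pi(y)>q:=r^2/(a+r^2)$. We have $q\ge p$ because $a\le r$. Also $n-k_0=(a+r^2)/(r(a+r))$. It follows that

$$1>kp+(n-k)q\ge k_0p+(n-k_0)q=\frac a{a+r}+\frac r{a+r}=1,$$

a contradiction. ∎

For $\theta\in[1/n,1)$, let $\pi_\theta$ give mass $\theta$ to the state $n$ and mass $(1-\theta)/(n-1)$ to each other state. Its largest mass is $\theta$, and $\pi_{1/n}$ is uniform.

**Proposition 3.2.** *Let $\pi=\pi_\theta$ and $P=G_{\{n\}}$. Then*

$$\min_{V,S}\|G_VPG_S-\Pi\|_{F,\pi}=\frac\theta{n-2+\theta}.$$

*If $\theta\le1/2$, then $D^\pi_{\rm KL}(G_VPG_S\|\Pi)\ge\theta^2/(4(n-1)^2)$ for all cuts $V,S$.*

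*Proof.* By taking complements, we may assume that $n\notin V\cup S$. Then

$$C(V,S)=\frac\theta{1-\theta}\pi(V)\pi(S),\qquad\rho(V,S)=\frac\theta{1-\theta}\sqrt{\frac{\pi(V)\pi(S)}{\pi(V')\pi(S')}}.$$

The correlation is smallest when both sets are singletons, which gives the first claim. The second follows from (2.1). ∎

This chain is the limit of $(1-2\varepsilon)P+\varepsilon\Pi+\varepsilon I$ as $\varepsilon\downarrow0$. The same values are therefore approached by reversible, positive definite chains with positive entries. Letting $\theta\uparrow1$ also shows that Proposition 3.1 is sharp.

**Corollary 3.3.** *For each $n\ge2$, the supremum of $\min_{V,S}\|G_VPG_S-\Pi\|_{F,\pi}$ over all $\pi$ and all $P\in\mathcal S(\pi)$ equals $1/(n-1)$.*

### 3.1 Example: the identity chain

For uniform $\pi$ and $P=I$,

$$\rho(V,S)=\frac{n|V\cap S|-|V||S|}{\sqrt{|V||V'||S||S'|}}.$$

If $x\notin S$, then $|\rho(x,S)|=\sqrt{|S|/((n-1)|S'|)}\ge1/(n-1)$. Thus alternating exact minimisation of $|\rho|$ can stop at two singletons, with value $1/(n-1)$.

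When $n$ is prime, the numerator is never zero. To reach $n^{-2+o(1)}$, we then need two large cuts for which $|V||S|$ is very close to a multiple of $n$. This explains the arithmetic in the next two sections.

## 4 Density of subset sums

If all the numbers $t\alpha_i$ are very close to integers, then the subset sums of $(\alpha_i)$ have gaps of length about $1/t$. We prove an approximate converse.

**Proposition 4.1.** *Let $n$ be sufficiently large, $N\le n$ and $1\le T\le n$. Let $\kappa,\eta\in(0,1]$ satisfy $\eta N\ge\kappa^{-2}\log^3n$. Let $\alpha_1,\dots,\alpha_N\in[-1,1]$ and $A=\sum_i|\alpha_i|$. Suppose that, for each $t\in[1/2,T]$, at least $\kappa N$ indices satisfy $\|t\alpha_i\|_{\mathbb T}>\eta$.*

*Then every real $z$ with $|z-\frac12\sum_i\alpha_i|\le A/10$ lies within $12\log^2n/(\kappa T)$ of a subset sum of $(\alpha_i)$.*

*Proof.* Subtracting $\frac12\sum\alpha_i$ from the subset sums gives the numbers $\frac12\sum\pm\alpha_i$. We may therefore assume that all $\alpha_i\ge0$. The hypothesis at $t=1$ gives $A\ge\kappa\eta N\ge\kappa^{-1}\log^3n$. Set

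$$u=\frac\eta{2T},\qquad\ell=\lceil8/\eta\rceil,\qquad J=\lceil\ell\kappa^{-1}\log^2n\rceil,\qquad\delta=(J+3)u.$$

Then $u\ge1/(2n^2)$, $J\le10\kappa N/\log n$, and $\delta\le6\log^2n/(\kappa T)=o(A)$. For $I\subseteq[N]$, let $E(I)$ be the closed $\delta$-neighbourhood of the subset sums of $(\alpha_i)_{i\in I}$.

**Step 1: covering residue classes.** We find disjoint sets $I_1,I_2$ with $\sum_{I_1\cup I_2}\alpha_i\le A/100$ such that, for every $m\in[1,2]$, both $E(I_1)$ and $E(I_2)$ meet every class of $\mathbb R/m\mathbb Z$.

Sample $i_1,\dots,i_{2J}$ uniformly without replacement. Put $\beta_j=\alpha_{i_j}+\omega_j$, where the $\omega_j$ are independent and uniform on $[-u,u]$. For every $|t|\ge1/2$, conditionally on the previous steps,

$$\mathbb P\big(\|t\beta_j\|_{\mathbb T}\ge\eta/8\big)\ge\kappa/2.\tag{4.1}$$

Indeed, if $|t|\le T$, then $|t\omega_j|\le\eta/2$, and at least $\kappa N/2$ unused indices have $\|t\alpha_i\|_{\mathbb T}>\eta$. If $|t|>T$, then given $i_j$, the variable $t\beta_j$ is uniform on an interval of length $b\ge\eta$. It is within $\eta/8$ of an integer with probability at most $(b+1)\eta/(4b)\le1/2$.

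Define $\Sigma_0=[0,u]$ and $\Sigma_j=\Sigma_{j-1}\cup(\Sigma_{j-1}+\beta_j)$. Fix $m\in[1,2]$, and let $\sigma_j$ be the normalised measure of the image of $\Sigma_j$ in $\mathbb R/m\mathbb Z$. On this circle, let $\lambda(z)$ be the measure of $(\Sigma_{j-1}+z)\setminus\Sigma_{j-1}$, and let $a_k$ be the Fourier coefficients of the indicator of $\Sigma_{j-1}$. The function $\lambda$ is subadditive, and Parseval's identity gives

$$\lambda(z)=\sum_{k\ne0}|a_k|^2\big(1-\cos(2\pi kz/m)\big),\qquad\sum_{k\neq0}|a_k|^2=\sigma_{j-1}(1-\sigma_{j-1}).$$

If $\|v\|_{\mathbb T}\ge\eta/8$, then $|\sum_{h=1}^\ell\cos(2\pi hv)|\le1/(2\|v\|_{\mathbb T})\le\ell/2$. Applying (4.1) with $t=k/m$, we obtain, conditionally on the previous steps,

$$\ell\,\mathbb E\lambda(\beta_j)\ge\frac1\ell\sum_{h=1}^\ell\mathbb E\lambda(h\beta_j)\ge\frac\kappa4\sigma_{j-1}(1-\sigma_{j-1}).$$

We have $\sigma_j=\sigma_{j-1}+\lambda(\beta_j)\le2\sigma_{j-1}$. Hence the quantity $\psi_j=1/\sigma_j-1$ satisfies $\psi_{j-1}-\psi_j\ge\lambda(\beta_j)/(2\sigma_{j-1}^2)$. Therefore $\mathbb E\psi_j\le(1-\kappa/(8\ell))\,\mathbb E\psi_{j-1}$, and

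$$\mathbb E(1-\sigma_J)\le\mathbb E\psi_J\le4n^2e^{-(\log^2n)/8}.$$

Take a grid of moduli in $[1,2]$ with mesh $u/(4N)$. It has $O(n^3)$ points. By Markov's inequality, with probability $1-o(1)$, the uncovered part of the circle has length less than $u$ for every grid modulus.

Assume this, and let $m\in[1,2]$ and $z\in[0,2]$. For the nearest grid modulus $\tilde m$, some $z+k\tilde m$ is within $u$ of $\Sigma_J$. Necessarily $|k|\le2J+4\le4N$, so $z+km$ is within $2u$ of $\Sigma_J$. Thus $z+km\in E(I_1)$, where $I_1=\{i_1,\dots,i_J\}$.

The same argument applies to $I_2=\{i_{J+1},\dots,i_{2J}\}$. Finally, $\mathbb E\sum_{I_1\cup I_2}\alpha_i=2JA/N=o(A)$, so the required sets exist.

**Step 2: covering an interval.** Group the remaining indices into blocks with sums in $[1,2]$, leaving a remainder with sum less than $1$. Divide the blocks into two families whose totals differ by at most $2$. Each total is at least $0.49A$.

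Suppose a compact set $E$ meets every class modulo $m$. Then so does $(E+m)\setminus E$, as one sees by shifting the largest point of $E$ in each class. Adding a block with sum $m$ therefore increases Lebesgue measure by at least $m$.

Add one family to $I_1$ and the other to $I_2$. The resulting disjoint index sets give neighbourhoods $E_1,E_2\subseteq[-\delta,0.51A+\delta]$, each of measure at least $0.49A$. For $z\in[0.4A,0.6A]$, both $E_1$ and $z-E_2$ lie in $[-0.11A-\delta,0.6A+\delta]$. This interval is shorter than $0.98A$, so the two sets intersect. Hence $z$ is within $2\delta$ of a subset sum. ∎

## 5 Reducing the Frobenius distance to $\theta n^{-1+o(1)}$

**Theorem 5.1.** *For every $\gamma>0$ there is $n_0$ such that the following holds for $n\ge n_0$. For every $\pi$ and every $P\in\mathcal S(\pi)$, there are cuts $V,S$ with*

$$\|G_VPG_S-\Pi\|_{F,\pi}\le\theta n^{-1+\gamma},\qquad D^\pi_{\rm KL}(G_VPG_S\|\Pi)\le\theta^2n^{-2+2\gamma}.$$

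*For rational $\pi$ and $P$, a randomised polynomial-time algorithm finds such cuts with probability at least $2/3$.*

We may assume that $\gamma$ is rational. Throughout this section $n$ is large in terms of $\gamma$, and all estimates are uniform in $\pi$ and $P$. Set

$$R=\lfloor n^{\gamma/4}\rfloor,\quad\eta=R\theta,\quad\Delta=R^2\theta,\quad T=\frac1{R^3\theta},\quad\rho_0=\frac{R^4\theta}n,\quad\kappa=\log^{-5}n.$$

Call $(V,S)$ *good* if $|\rho(V,S)|\le\rho_0$. By Proposition 2.1, it suffices to find a good pair.

We first try pairs in which one cut is a singleton. If these attempts fail, many rows of $C$ carry much of their mass on large entries, and few of these rows have a large entry in any one column. We use this structure to verify the hypothesis of Proposition 4.1 for a random $S$.

### 5.1 Reduction to a structured set of rows

Each reduction below either constructs a good pair in polynomial time, in which case we stop, or establishes the stated property. First, we may assume that

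$$\theta<2R^{-4},\qquad\pi(x)>n^{-6},\qquad|C(x,y)|>n^{-9}\qquad\text{for all }x,y.\tag{5.1}$$

If the first condition fails, Proposition 3.1 gives a good pair. If the second fails at $x$, then a heaviest state $y$ has $|\rho(x,y)|\le2\sqrt{\pi(x)/\theta}\le2n^{-5/2}$. If only the third fails, then $|\rho(x,y)|\le2n^{-3}$. Both pairs are good because $\rho_0\ge n^{-2}$. Note that (5.1) implies $\eta\le1\le T\le n$.

By (5.1), there is a power of two $\mu$ for which

$$L_0=\{x:\mu/2<\pi(x)\le\mu\}$$

has at least $n/(10\log n)$ elements. For $x\in L_0$, put $c(x,y)=C(x,y)/\mu$. Each row of $c$ sums to zero. Moreover, $c(x,y)\ge-\theta$ and $|c(x,S)|\le1$ for all $y$ and $S$.

Call an entry *large* if $c(x,y)>\Delta$, and *small* otherwise. Let $W_x$ be the sum of the large entries in row $x$.

The following is a classical pigeonhole argument.

**Lemma 5.2.** *Let $m\ge2$, $u_1,\dots,u_m>0$ and $v_1,\dots,v_k\in(0,q]$, with $\sum v_j\ge\sum u_i$. There are a nonempty proper subset $I\subset[m]$ and a subset $J\subseteq[k]$ such that $|\sum_Iu_i-\sum_Jv_j|\le q/(m-1)$.*

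*Proof.* For $i=0,\dots,m-1$, take the shortest prefix of $v$ whose sum is at least $u_1+\dots+u_i$. The $m$ excesses lie in $[0,q)$, so two of them differ by at most $q/(m-1)$. Take the differences of the corresponding nested prefixes. ∎

**Lemma 5.3.** *Either we obtain a good pair, or $\mu\ge\rho_0/2$ and every $x\in L_0$ satisfies*

$$\sum_{y:\ c(x,y)\text{ small}}|c(x,y)|\le3W_x.\tag{5.2}$$

*Proof.* Fix $x\in L_0$ and put $m=\lfloor|L_0|/4\rfloor$. Suppose that both $S$ and $S'$ meet $L_0$, and that $|c(x,S)|\le\Delta/(m-1)$. Then $|\rho(x,S)|\le4\Delta/(m-1)\le\rho_0$, so $S$ gives a good pair.

If row $x$ is positive in $m$ columns of $L_0$, apply Lemma 5.2 to these entries and the absolute values of all negative entries. This produces such an $S$.

Otherwise the row is negative in at least $2m$ columns of $L_0$. Any such column $y$ has $|\rho(x,y)|\le2\mu$, so we may assume that $\mu\ge\rho_0/2$.

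Let $W^-$ be the total absolute value of the negative entries, and let $W^+$ be the total of the small positive entries. The $m$ negative entries in columns of $L_0$ that are closest to zero have total absolute value at most $W^-/2$. If $W^+\ge W^-/2$, apply Lemma 5.2 to them and the small positive entries, which again produces $S$. Otherwise $W_x=W^--W^+\ge W^-/2$, and $W^-+W^+\le3W_x$. ∎

In particular, each row in $L_0$ has a large entry, so its Euclidean norm lies in $(1/n,2]$. Choose a most populated dyadic class of norms and keep its lighter half. We obtain $L\subseteq L_0$ and $s>0$ such that

$$N:=|L|\ge\frac n{\log^3n},\qquad\pi(L)\le\frac12,\qquad\frac s2<\|c(x,\cdot)\|_2\le s\quad(x\in L).\tag{5.3}$$

**Lemma 5.4.** *Either we obtain a good pair, or for each $y\in\mathcal X$, at most $\kappa N$ rows $x\in L$ have $|c(x,y)|>\eta$.*

*Proof.* Suppose column $y$ has $r>\kappa N$ such rows. Their entries are positive, since $c\ge-\theta$. Let $W$ be the sum of $C(x,y)$ over these rows.

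The negative entries in column $y$ of $C$ have total absolute value at least $W$. By (5.1), there are $q>0$ and $B\subseteq\mathcal X$ such that $-C(x,y)\in(q/2,q]$ for $x\in B$, and

$$W_B:=-C(B,y)\ge W/(14\log n).$$

Each $x\in B$ satisfies $\pi(x)\pi(y)>q/2$. In particular, $q<2\theta^2$.

Put $m=\lfloor r/(28\log n)\rfloor$. The $m$ smallest of the $r$ positive entries sum to at most $W_B/2$. Lemma 5.2 gives a set $V$, consisting of at least one of these rows and a subset of $B$, with $|C(V,y)|\le q/(m-1)$.

Since $\mu\eta\ge R^5\theta^2/(2n)$, we have $q/(m-1)<\mu\eta$. Thus $V$ must meet $B$. Since $W_B>q/2$, we also have $q/(m-1)<W_B/2$. Thus $V$ cannot contain all of $B$. Consequently $\pi(V)\pi(V')\ge q/(4\pi(y))$, and

$$|\rho(V,y)|\le\frac{\sqrt{8q}}{m-1}\le\frac{4\theta}{m-1}\le\rho_0.\qquad∎$$

From now on, we assume the second alternatives of Lemmas 5.3 and 5.4. For $x\in L$, let $d_x$ be the smallest large entry in row $x$, and fix a column $y(x)$ containing it.

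### 5.2 A random cut and its effect on one row

Choose labels $U_y$ uniformly in $[0,1]$, together with $p_1$ uniformly in $[0,1/4]$ and $p_2$ uniformly in $[1/2,3/4]$, all independently. Set

$$S=\{y:p_1<U_y\le p_2\}.$$

Given $p_1$ and $p_2$, the states belong to $S$ independently, with common probability $p_2-p_1\in[1/4,3/4]$.

**Lemma 5.5.** *Fix $x\in L$ and a real number $D\in[d_x/2,2d_x]$. The probability that some $t\in[1/2,T]$ satisfies both*

$$\|tD\|_{\mathbb T}\le\Delta/8\qquad\text{and}\qquad\|t\,c(x,S)\|_{\mathbb T}\le\Delta/8$$

*is at most $R^{-1/2}$.*

*Proof.* Suppose such a $t$ exists, and let $q$ be the integer nearest to $tD$. Since $tD>\Delta/4$, we have $1\le q\le Q:=\lfloor2TD\rfloor$. We may therefore assume that $D\ge1/(2T)=R\Delta/2$.

Put $M=\lfloor D/(2\Delta)\rfloor$. Using $D\le2$ and $|c(x,S)|\le1$, we get

$$\Big\|\frac{q\,c(x,S)}D\Big\|_{\mathbb T}\le\frac\Delta8+\frac\Delta{8D}\le\frac1{2M}.\tag{5.4}$$

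Also $Q/M\le8/R$ and $QM\le n^2$. It remains to bound the probability that (5.4) holds for some $q\in[Q]$.

**Step 1: drift.** Let $F(p)=\sum_{y:U_y\le p}c(x,y)$, so that $c(x,S)=F(p_2)-F(p_1)$. Put $\Lambda=\Delta\log^2n$. We claim that, except with probability $e^{-\Omega(\log^2n)}$ over the labels,

$$\big|F(b)-F(a)+W_x(b-a)\big|\le\tfrac12W_x(b-a)+\Lambda\tag{5.5}$$

whenever $(a,b]\subseteq[0,1]$ contains no label of a large entry of row $x$.

Define $W^\pm\le1$ as in Lemma 5.3. Let $X^\pm$ be the total absolute value of the small entries of the given sign whose labels lie in $(a,b]$. This is a sum of independent $[0,\Delta]$-valued variables, with mean $W^\pm(b-a)$. Bernstein's inequality gives

$$|X^\pm-\mathbb EX^\pm|\le\mathbb EX^\pm/6+\Lambda/4$$

except with probability $2e^{-(\log^2n)/52}$. Take a union bound over endpoints in $n^{-1}\mathbb Z$. Since $1/n\le\theta=o(\Lambda)$, monotonicity extends the estimate to all endpoints, with $\Lambda/2$ in place of $\Lambda/4$. Now (5.5) follows from $W^--W^+=W_x$ and (5.2).

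**Step 2: anti-concentration.** Fix labels satisfying (5.5). Let $\nu_i$ be the law of $F(p_i)/D$ modulo $1$. We claim that $\nu_i$ gives mass $O(\log^2n/M)$ to every arc of length $1/M$.

Such an arc corresponds to a $D$-periodic family of intervals of values of $F$, each of length $D/M\le4\Delta$. Split $[0,1]$ at the labels of the large entries and at the multiples of $D/W_x$. There are at most $W_x/d_x$ large entries, and $D\le2d_x\le2W_x$. Hence there are $O(W_x/D)$ pieces.

On one piece, (5.5) shows that $F$ varies by at most $3D/2+\Lambda\le2D$. Its range therefore meets $O(1)$ intervals of the family. By (5.5) again, two points of the piece that map into the same interval are at distance at most $2(4\Delta+\Lambda)/W_x$. The preimage of the arc thus has measure $O(\Lambda/D)$. This proves the claim, because $p_i$ has density $4$.

**Step 3: summing over $q$.** By Step 2 and the upper bound on the Fejér kernel, for every integer $k$,

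$$\sum_{|h|\le M/2}|\hat\nu_i(k+h)|^2\le2\iint\mathcal F_M(z-w)\,d\nu_i(z)\,d\nu_i(w)=O(\log^2n).$$

The Cauchy–Schwarz inequality then gives $\sum_{k=1}^{QM}|\hat\nu_1(k)\hat\nu_2(k)|=O(Q\log^2n)$.

Now use the lower bound on the Fejér kernel and the independence of $p_1$ and $p_2$. The conditional probability that (5.4) holds for some $q\in[Q]$ is at most

$$\frac3M\sum_{q=1}^Q\sum_{|h|<M}|\hat\nu_1(hq)\hat\nu_2(hq)|\le\frac{3Q}M+\frac{n^{o(1)}}M\sum_{k=1}^{QM}|\hat\nu_1(k)\hat\nu_2(k)|\le\frac{n^{o(1)}}R.$$

The first inequality uses the divisor bound. Adding the failure probability from Step 1 proves the lemma. ∎

### 5.3 Random cuts are rarely resonant

Call a set $S$ *resonant* if, for some $t\in[1/2,T]$, all but at most $\kappa N$ rows $x\in L$ satisfy $\|t\,c(x,S)\|_{\mathbb T}\le\eta$.

**Proposition 5.6.** *The random set $S$ is resonant with probability $o(1)$.*

To apply Lemma 5.5, we need a short list of values $D$ that does not depend on $S$. We obtain one by comparing $S$ with a nearby set that resonates at the same $t$.

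*Proof.* For each resonant set $S$, choose a witnessing $t$ and round it down to $t(S)\in\frac12+\eta\mathbb Z$. There are at most $n^2$ possible values of $t(S)$. Say that $x$ *fits* a resonant set $S$ if $\|t(S)c(x,S)\|_{\mathbb T}\le2\eta$. All but at most $\kappa N$ rows of $L$ fit $S$.

Let $K=\lceil12\log n\rceil$. Independently of $S$, draw $x_1,\dots,x_K$ independently and uniformly from $L$. Put $y_j=y(x_j)$ and $Y=\{y_1,\dots,y_K\}$. For $\xi\in\mathbb R^K$, write $c_x(\xi)=\sum_j\xi_jc(x,y_j)$.

For each power of two $\tau\in[1/2,T]$ and each $i\in[K]$, define two sets of vectors:

* $\mathcal R_\tau$ consists of the $\xi\in\{-1,0,1\}^K$ such that $|c_x(\xi)|\le4\eta/\tau$ for all but at most $(K+2)\kappa N$ rows $x\in L$.
* $\mathcal R_{\tau,i}$ consists of the $\zeta\in\{-2,\dots,2\}^K$ with $\zeta_i=0$ such that $|c_x(\zeta)|\le8\eta/\tau$ for all but at most $2(K+2)\kappa N$ rows $x\in L$.

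We claim that each of the following events has probability $1-o(1)$.

**(a)** For all $i\neq j$, we have $|c(x_i,y_j)|\le\eta$.

By Lemma 5.4, the failure probability is at most $K^2\kappa$. On this event the $y_j$ are distinct, since $c(x_i,y_i)>\Delta>\eta$.

**(b)** For all $\tau$, $i$ and $\zeta\in\mathcal R_{\tau,i}$, we have $|c_{x_i}(\zeta)|\le8K\eta/\tau$.

The set $\mathcal R_{\tau,i}$ does not depend on $x_i$. From it, choose a basis of its span with maximal volume. By Cramer's rule, every member of $\mathcal R_{\tau,i}$ has coefficients in $[-1,1]$ in this basis. It therefore suffices that $|c_{x_i}(\zeta)|\le8\eta/\tau$ for each basis vector $\zeta$. This fails with probability at most $2K(K+2)\kappa$. A union bound over $\tau$ and $i$ gives $O(\kappa\log^4n)=o(1)$.

**(c)** If $S$ is resonant, there is a resonant $\tilde S\ne S$ such that $S\triangle\tilde S\subseteq Y$, $t(\tilde S)=t(S)$, and every $x_i$ fits both sets.

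The probability that $S$ is resonant and some $x_i$ does not fit it is at most $K\kappa$. Now condition on rows $x_i$ satisfying (a), and on $p_1$, $p_2$ and $S\setminus Y$. Each value of $S\cap Y$ has probability at most $(3/4)^K\le n^{-3}$. Among the resulting resonant sets that every $x_i$ fits, those without a partner $\tilde S$ have distinct values of $t(\cdot)$. There are at most $n^2$ of them, so their total probability is at most $1/n$.

We now define the list. Whenever $\mathcal R_\tau$ contains a vector whose $i$th coordinate is $1$, let $\xi^{\tau,i}$ be the lexicographically first such vector, and put $D_{\tau,i}=c_{x_i}(\xi^{\tau,i})$. These $O(\log^2n)$ numbers depend only on $x_1,\dots,x_K$. On (a), they satisfy

$$|D_{\tau,i}-d_{x_i}|\le K\eta\le d_{x_i}/2.$$

Suppose that $S$ is resonant and that (a)–(c) hold. Put $t=t(S)$ and choose $\tau$ with $\tau\le t<2\tau$. Let $\xi_j=\mathbf 1_S(y_j)-\mathbf 1_{\tilde S}(y_j)$. After negating $\xi$ if necessary, we have $\xi_i=1$ for some $i$.

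All but at most $(K+2)\kappa N$ rows $x\in L$ fit both sets and satisfy $|c(x,y_j)|\le\eta$ for every $j$. For these rows,

$$\|t\,c_x(\xi)\|_{\mathbb T}\le4\eta\qquad\text{and}\qquad|t\,c_x(\xi)|\le TK\eta=K/R^2<1/2.$$

Hence $|c_x(\xi)|\le4\eta/\tau$ for these rows, and $\xi\in\mathcal R_\tau$.

Thus $\xi^{\tau,i}$ is defined, and $\xi-\xi^{\tau,i}\in\mathcal R_{\tau,i}$. By (b), $|c_{x_i}(\xi)-D_{\tau,i}|\le8K\eta/\tau$. Since $x_i$ fits both sets,

$$\|tD_{\tau,i}\|_{\mathbb T}\le(16K+4)\eta\le\Delta/8,\qquad\|t\,c(x_i,S)\|_{\mathbb T}\le2\eta\le\Delta/8.$$

Conditionally on rows $x_1,\dots,x_K$ satisfying (a), Lemma 5.5 bounds the probability that this happens for some $(\tau,i)$ by $O(R^{-1/2}\log^2n)=o(1)$. ∎

### 5.4 Choosing the second cut

We must also check that zero lies in the range covered by Proposition 4.1. For $x\in L$, write $\alpha_x=c(x,S)$, and let $A=\sum_{x\in L}|\alpha_x|$.

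**Lemma 5.7.** *With probability bounded below by a positive absolute constant, $\pi(S)\in[1/8,7/8]$ and $|\sum_{x\in L}\alpha_x|\le A/100$.*

*Proof.* Condition on $p=p_2-p_1$. The variance of $\pi(S)$ is at most $\theta=o(1)$, so the first condition holds with probability $1-o(1)$.

Since each row sums to zero, $\alpha_x=\sum_yc(x,y)(\mathbf 1_S(y)-p)$. By (5.3),

$$3s^2/64\le\mathbb E\alpha_x^2\le s^2,\qquad\mathbb E\alpha_x^4\le3s^4.$$

Hölder's inequality gives $\mathbb E|\alpha_x|\ge(\mathbb E\alpha_x^2)^{3/2}/(\mathbb E\alpha_x^4)^{1/2}\ge c_0s$ for an absolute constant $c_0>0$. Also $\mathbb EA^2\le N^2s^2$. By the Paley–Zygmund inequality, $A\ge c_0Ns/2$ with probability at least $c_0^2/4$.

To bound the signed sum, split each column according to whether $|c(x,y)|>\eta$. The Cauchy–Schwarz inequality, Lemma 5.4 and (5.2) give

$$\mathbb E\Big(\sum_{x\in L}\alpha_x\Big)^2\le\sum_y\Big(\sum_{x\in L}c(x,y)\Big)^2\le2\kappa N^2s^2+2N\sum_{x\in L}3\eta W_x.$$

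Since $\Delta W_x\le\|c(x,\cdot)\|_2^2\le s^2$, the right side is at most $(2\kappa+6/R)N^2s^2=o(N^2s^2)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 5.1.* With probability bounded away from zero, $S$ is not resonant and satisfies the conclusions of Lemma 5.7. Fix such an $S$.

Let $V_0$ consist of the $\lfloor\kappa N/2\rfloor$ rows of $L$ with smallest $|\alpha_x|$. Then $\sum_{V_0}|\alpha_x|\le\kappa A/2$. Since $S$ is not resonant and $\eta N\ge R/\log^3n$, Proposition 4.1 applies to $(\alpha_x)_{x\in L\setminus V_0}$, with $\kappa/2$ in place of $\kappa$. The target $z=-\sum_{V_0}\alpha_x$ is admissible, because

$$\Big|z-\frac12\sum_{L\setminus V_0}\alpha_x\Big|\le\frac A{200}+\frac{\kappa A}4\le\frac1{10}\sum_{L\setminus V_0}|\alpha_x|.$$

We obtain a set $V$ with $V_0\subseteq V\subseteq L$ and $|C(V,S)|\le24\mu\log^7n/T$.

Now $\pi(V)\ge\kappa N\mu/5$ and $\pi(V')\ge1/2$. Also $N\mu\le2\pi(L)\le1$. Therefore

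$$|\rho(V,S)|=O\Big(\frac{\sqrt{N\mu}\,\log^7n}{\sqrt\kappa\,TN}\Big)=O\Big(\frac{R^3\theta\log^{13}n}n\Big)\le\rho_0.$$

It remains to check the running time. The constructions in Section 5.1 use only sorting and partial sums. Sampling the labels and $p_1,p_2$ with $O(\log n)$ bits each changes the law of $S$ by $o(1)$ in total variation.

To find $V$, round each $\alpha_x$ to the nearest multiple of $n^{-2}$. Dynamic programming then minimises the absolute value of the rounded sum over $V_0\subseteq V\subseteq L$ in polynomial time. Rounding adds at most $1/n\le1/T$ to $|\sum_V\alpha_x|$, which does not affect the estimate above. We can evaluate $\rho(V,S)^2$ exactly, so a constant number of repetitions gives success probability at least $2/3$. ∎

Combining Theorem 5.1 with Proposition 3.2 and the remark after it gives the worst-case values.

**Corollary 5.8.** *Take suprema over all $\pi$ with largest mass $\theta$ and all $P\in\mathcal S(\pi)$. As $n\to\infty$, uniformly in the stated ranges,*

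$$\sup_{\pi,P}\min_{V,S}\|G_VPG_S-\Pi\|_{F,\pi}=\theta n^{-1+o(1)}\qquad(1/n\le\theta<1),$$

$$\sup_{\pi,P}\min_{V,S}D^\pi_{\rm KL}(G_VPG_S\|\Pi)=\theta^2n^{-2+o(1)}\qquad(1/n\le\theta\le1/2).$$

*Both statements remain true when $P$ is required to be reversible and positive definite, with positive entries.*

## 6 Hardness for positive definite samplers

One might hope to improve the exponent in Theorem 5.1 on chains that have an exactly stationary pair of cuts. We show that doing so efficiently is NP-hard.

**Theorem 6.1.** *Fix $\gamma>0$ and rationals $\theta_n\in[1/n,1/2]$ computable in time polynomial in $n$. Consider rational, reversible, positive definite chains $P$ with positive entries and target $\pi=\pi_{\theta_n}$. It is NP-hard to distinguish between the following cases.*

1. *$G_VPG_S=\Pi$ for some cuts $V,S$.*
2. *All cuts satisfy $D^\pi_{\rm KL}(G_VPG_S\|\Pi)>\theta_n^2n^{-2-2\gamma}$, and hence $\|G_VPG_S-\Pi\|_{F,\pi}>\theta_nn^{-1-\gamma}$.*

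*Proof.* Take an instance of balanced biclique with both sides indexed by $[m]$, and with $1\le k\le m$. By a *rectangle* we mean a product of two nonempty index sets.

**Step 1: zero-sum rectangles.** Put $b=m^2+1$. Define an integer matrix $Z$, indexed by $\{0,\dots,m\}^2$, as follows. For $i,j\in[m]$, let $Z(i,j)=1$ if $ij$ is an edge, and $Z(i,j)=b^3$ otherwise. Set

$$Z(i,0)=b,\qquad Z(0,j)=b^2,\qquad Z(0,0)=-(k^2+kb+kb^2).$$

The only negative entry is $Z(0,0)$, and it exceeds $-b^3$. A rectangle with sum zero must therefore have the form $(I\cup\{0\})\times(J\cup\{0\})$, where $I\times J$ consists of edges and

$$|I||J|+|I|b+|J|b^2=k^2+kb+kb^2.$$

By uniqueness of base-$b$ expansions, this equation holds exactly when $|I|=|J|=k$. Thus $Z$ has a zero-sum rectangle if and only if the graph contains $K_{k,k}$.

**Step 2: a positive definite matrix.** Let $z=\sum_{i,j}|Z(i,j)|$. Choose $n\ge2m+3$, polynomial in $m$, with $n^\gamma>96z(m+1)$. Partition $[n-1]$ into $X_1,X_2,X_3$, where $X_1$ indexes the rows of $Z$ and $X_2$ indexes its columns.

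Let $E$ be the symmetric matrix equal to $Z/(12z)$ on $X_1\times X_2$, to its transpose on $X_2\times X_1$, and to zero elsewhere. With $u_i=\mathbf 1_{X_i\cup X_3}$, put

$$H=\tfrac13\big(u_1u_1^{\mathsf T}+u_2u_2^{\mathsf T}+\mathrm{Id}\big)+E.$$

The entries of $E$ have total absolute value $1/6$, so $H$ is positive definite. All entries of $H$ lie in $[-1,1]$. Those outside the two blocks $X_1\times X_2$ and $X_2\times X_1$ are at least $1/3$.

Suppose a rectangle $V\times S$ contains $e\ge1$ entries outside these two blocks. Then $H(V,S)\ge e/6$ and $|V||S|\le3(m+1)^2e$. Any other rectangle lies within a single block, and its sum is a rectangle sum of $Z$ divided by $12z$.

Hence, if the graph contains $K_{k,k}$, some rectangle of $H$ has sum zero. If it does not, every rectangle satisfies

$$\frac{H(V,S)^2}{|V||S|}\ge\frac1{(12z(m+1))^2}.\tag{6.1}$$

**Step 3: the chain.** Write $\theta=\theta_n$ and $p=(1-\theta)/(n-1)\ge1/(2n)$. Set $C=\frac12\theta p^2H$ on $[n-1]^2$. Extend $C$ to $[n]^2$ so that all its rows and columns sum to zero, and define

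$$P(x,y)=\pi(y)+C(x,y)/\pi(x).$$

For $x,y<n$, we have $|C(x,y)|\le p^2/4$ and $|C(x,n)|\le\theta p/2$. Also $C(n,n)\ge0$, since $H$ is positive definite. Thus $P$ is a transition matrix with positive entries. It is reversible because $C$ is symmetric. It is positive definite because, with $g(x)=f(x)-f(n)$ for $x<n$,

$$\langle f,Pf\rangle_\pi=\pi(f)^2+\tfrac12\theta p^2\,g^{\mathsf T}Hg.$$

By taking complements, we need only consider cuts $V,S\subseteq[n-1]$. A zero-sum rectangle of $H$ gives case 1. If there is none, then (2.1) and (6.1) give

$$D^\pi_{\rm KL}(G_VPG_S\|\Pi)\ge\frac{\theta^2p^2}{16}\cdot\frac{H(V,S)^2}{|V||S|}\ge\frac{\theta^2}{(96z(m+1)n)^2}>\theta^2n^{-2-2\gamma}$$

for all cuts, which is case 2. ∎

**Corollary 6.2.** *Fix $\gamma>0$. On rational inputs with $n$ large, problem (1.1) can be solved in randomised polynomial time to additive error $\theta n^{-1+\gamma}$ in Frobenius distance, and to additive error $\theta^2n^{-2+2\gamma}$ in KL divergence. Unless $\mathrm{NP}=\mathrm{RP}$, neither statement holds with $-\gamma$ in place of $\gamma$, even for the uniform target.*

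*Proof.* Both objectives are nonnegative, so Theorem 5.1 gives the stated errors. An algorithm with the smaller error would, in case 1 of Theorem 6.1, return a pair that rules out case 2. This would place NP in BPP, and hence imply $\mathrm{NP}=\mathrm{RP}$. ∎
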